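# A Short Proof of the Error Bounds for Bidirectional Data Rectification via Reciprocal Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential recommender systems (SRSs) can clean their own training data by comparing the score of an observed item with that of its best competitor. Sun et al. [1] bound the error of this test, both for replacing targets (DRUT) and for deleting input items (DDUI). Their argument has two drawbacks: (i) it estimates three kinds of error separately, and does so again for the second strategy; and (ii) its third estimate drops an offset that need not vanish with the model error. We give a short proof that handles all three kinds at once. The key observation is that the two ideal thresholds of the test are reciprocal when evaluated at the two highest-scored items. It follows that every error occurs at a small preference margin, and one use of the margin assumption yields the published bound. The proof has explicit constants and needs none of the original upper bounds on the model error.

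## 1 Introduction

An SRS learns from input-target pairs, some of which do not reflect what the user prefers. The BirDRec framework [1] repairs such pairs with a score-ratio test. Its main guarantee [1, Theorem 2] is

$$
E_{\mathrm{DRUT}}\le C\big(\mathcal O(\epsilon+\xi_1)\big)^\lambda+C\big(\mathcal O(\epsilon+\xi_2)\big)^\lambda+C\big(\mathcal O(\epsilon)\big)^\lambda. \tag{1}
$$

Here $\epsilon$ is the model error, and $C,\lambda$ come from a margin assumption. The quantities $\xi_1,\xi_2$ measure how far the chosen threshold $\beta$ lies from two ideal thresholds. The same bound is given for DDUI [1, Theorem 3].

The existing proof has two drawbacks. (i) It distinguishes whether the true item is the observed target, its competitor, or neither. Each case has its own chain of probability inequalities, with more than twenty displayed steps in total, and all three chains are repeated for DDUI. (ii) The third chain ends with a quantity $(2\epsilon+B)/d$, which is declared to be $\mathcal O(\epsilon)$. However, the third case can have positive probability when $\epsilon=0$ and all hypotheses hold (Appendix A.1). Shortening the three chains would therefore not suffice to prove (1).

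We instead compare different targets for the same input. The two highest-scored items are each other's competitors, so the first ideal threshold of one is the reciprocal of the second ideal threshold of the other. Hence $\beta$ is within $(\xi_1+\xi_2)/2$ of $1$, and this controls every kind of error.

**Contributions.** **(1)** We prove (1) from one elementary lemma, without the side conditions of [1]. **(2)** We deduce the DDUI bound from an inclusion of events. **(3)** Separately from the main proof, we recover the instance-wise estimates of [1] and explain the role of the side conditions.

## 2 Related Works

The relevant work is of two types. The *first type* studies classification under margin conditions [2, 3]. It is standard there to confine the errors of a plug-in rule to a small-margin set and then bound the probability of that set; see Audibert and Tsybakov [4]. Our last step is this argument.

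The *second type* applies margin conditions to noisy labels. The ratio test, the form of its two ideal thresholds, and the rearrangement in Eq. (3) below go back to Zheng et al. [5]. Their bound retains, as an additive term, the probability that the correct label is neither the observed nor the predicted one. Sun et al. [1] adapt this analysis to SRSs and state a bound with no such term. The strategies and the two theorems below are theirs. We know of no other proof of these theorems and of no earlier use of the reciprocal identity (6). Since [5] defines the competitor and the deviations differently, we make no claim about its additive term.

## 3 Error Bounds for Rectifying Unreliable Data

Section 3.1 fixes the setting. Sections 3.2 and 3.3 contain the complete proofs for targets and input, respectively.

### 3.1 Preliminaries

**Problem Statement.** Let $\mathcal V$ be a finite set of at least two items, and let $\langle x,y\rangle$ be the random observed input-target pair, written $\langle\tilde{\mathbf x}^u_t,\tilde v^u_t\rangle$ in [1]. We suppress dependence on $x$. Let $\eta$ be the true preference distribution, and let $\tau_{jv}$ be the probability that a true target $j$ is observed as $v$. Then

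$$
\tilde\eta_v:=\mathbb P(y=v\mid x)=\sum\nolimits_j\tau_{jv}\eta_j .
$$

We call $\langle x,v\rangle$ an *instance* if it can be observed, that is, if $\tilde\eta_v>0$.

The scores $f^h_v\in[0,1]$ at epochs $h=1,\dots,H$ are uniformly within $\epsilon$ of $\tilde\eta_v$. For nonnegative weights $w_h$ summing to $1$, the average $F_v=\sum_h w_hf^h_v$ therefore satisfies

$$
0\le F_v\le1,\qquad |F_v-\tilde\eta_v|\le\epsilon. \tag{2}
$$

**Core Assumption.** The *true item* $p$ maximizes $\eta$. The middle-ranked item $p_2$ has the $\lfloor|\mathcal V|/2\rfloor$-th smallest value of $\eta$. The *margin* is $\Delta=\eta_p-\eta_{p_2}$.

**Assumption 1.** *There are $C,\lambda>0$ and $\alpha_0\in(0,1]$ such that $\mathbb P[\Delta\le\alpha]\le C\alpha^\lambda$ for all $\alpha\in(0,\alpha_0]$.*

Letting $\alpha\downarrow0$ shows that the inequality also holds at $\alpha=0$.

**Ideal Thresholds.** Rank the items by $F$, breaking ties in a fixed order. The *competitor* $m(v)$ is the highest-ranked item other than $v$. Put

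$$
\gamma_v=\tau_{vv}\eta_{p_2}+\sum\nolimits_{j\ne v}\tau_{jv}\eta_j\ \ge 0,\qquad\text{so that}\qquad \tau_{pp}\Delta=\tilde\eta_p-\gamma_p. \tag{3}
$$

Fix $\beta\in(0,1]$. For every instance $\langle x,v\rangle$, the ideal thresholds and deviations of [1] are

$$
\beta_1(v)=\frac{\gamma_v}{F_{m(v)}},\qquad \beta_2(v)=\frac{F_v}{\gamma_{m(v)}},\qquad \xi_i(v)=|\beta-\beta_i(v)|. \tag{4}
$$

As in [1], these definitions presuppose nonzero denominators.

**Meaning of the Bound.** We make two conventions explicit.

- The theorem in [1] quantifies over all instances, while $E_{\mathrm{DRUT}}$ is a single number. Accordingly, $\xi_i$ in (1) is the supremum of $\xi_i(v)$ over instances.
- The $\mathcal O(\cdot)$ in [1] absorbs the factor $1/\tau_{pp}$, which appears in both of its first two cases. We display this constant as $1/\kappa$, where $\kappa=\inf_x\tau_{pp}>0$.

### 3.2 The Theorem for Unreliable Targets

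**DRUT.** Given $\langle x,y\rangle$, output $m(y)$ if $F_y/F_{m(y)}<\beta$, and output $y$ otherwise. DRUT *errs* if its output is not $p$. The probability of this event is $E_{\mathrm{DRUT}}$, which equals the sum of the three case probabilities in [1].

Lemma 1 shows that an error forces a small margin. Theorem 1 then applies Assumption 1.

**Lemma 1.** *If DRUT errs on $\langle x,y\rangle$, then*

$$
\tau_{pp}\Delta\le R:=\max\{2\epsilon/\beta,\ \epsilon+2\xi_1+\xi_2\}.
$$

*Proof.* Let $a$ and $b$ be the first- and second-ranked items, so that $m(a)=b$ and $m(b)=a$. The output $z$ is either $a$ or a target that passed the test against $a$. Thus $F_z\ge\beta F_a\ge\beta F_p$. Since $z\ne p$, two distinct items score at least $\beta F_p$, and so

$$
F_{m(p)}\ge F_b\ge\beta F_p. \tag{5}
$$

If $\tilde\eta_p\le2\epsilon/\beta$, the claim follows from (3). Otherwise $F_a\ge F_b\ge\beta(\tilde\eta_p-\epsilon)>\epsilon$. By (2), each of $a,b,p$ then forms an instance with $x$. Now observe that

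$$
\beta_1(a)\,\beta_2(b)=\frac{\gamma_a}{F_b}\cdot\frac{F_b}{\gamma_a}=1. \tag{6}
$$

Two positive reciprocals sum to at least $2$. Hence $2\le2\beta+\xi_1+\xi_2$, which gives

$$
\beta^2\ge2\beta-1\ge1-\xi_1-\xi_2. \tag{7}
$$

By (4), (5) and (7),

$$
\gamma_p=\beta_1(p)F_{m(p)}\ge\beta_1(p)\,\beta F_p\ge(\beta-\xi_1)\beta F_p\ge(1-2\xi_1-\xi_2)F_p.
$$

Finally, (2) and (3) give $\tau_{pp}\Delta\le\epsilon+F_p-\gamma_p\le\epsilon+2\xi_1+\xi_2$. $\square$

**Theorem 1** (The Upper Bound of $E_{\mathrm{DRUT}}$). *Under Assumption 1, let $c=\max\{1,\ \alpha_0^{-1}C^{-1/\lambda}\}$ and $K=c/\kappa$. Then*

$$
E_{\mathrm{DRUT}}\le C(KR)^\lambda\le C\big(3K(\epsilon+\xi_1)\big)^\lambda+C\big(3K(\epsilon+\xi_2)\big)^\lambda+C\big(2K\epsilon/\beta\big)^\lambda .
$$

*In particular, (1) holds.*

*Proof.* We have $\mathbb P[\Delta\le t]\le C(ct)^\lambda$ for all $t\ge0$: for $t\le\alpha_0$ use Assumption 1, and for $t>\alpha_0$ the right side exceeds $1$. Taking $t=R/\kappa$ and using Lemma 1 gives the first inequality. The second holds because $R\le\max\{3(\epsilon+\xi_1),\,3(\epsilon+\xi_2),\,2\epsilon/\beta\}$. $\square$

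This proves [1, Theorem 2]. Its additional hypotheses, listed in (8) below, were not needed.

### 3.3 The Theorem for Unreliable Input

**DDUI.** A backward instance $\langle x',y'\rangle$ consists of the user and rectified target, together denoted $x'$, and one item $y'$ of the original input. Primes denote the quantities above for backward instances and the backward SRS. DDUI deletes $y'$ if $F'_{y'}/F'_{m'(y')}<\beta'$. Its error $E_{\mathrm{DDUI}}$ is the probability that it deletes $y'=p'$ or keeps $y'\ne p'$.

**Theorem 2** (The Upper Bound of $E_{\mathrm{DDUI}}$). *If $\eta'$ satisfies Assumption 1 and $K'=c/\kappa'$, then*

$$
E_{\mathrm{DDUI}}\le C\big(3K'(\epsilon'+\xi_1')\big)^\lambda+C\big(3K'(\epsilon'+\xi_2')\big)^\lambda+C\big(2K'\epsilon'/\beta'\big)^\lambda .
$$

*Proof.* Run DRUT on the backward instance with threshold $\beta'$. If DDUI deletes $y'=p'$, DRUT outputs $m'(y')\ne p'$. If DDUI keeps $y'\ne p'$, DRUT outputs $y'$. Every DDUI error is thus a DRUT error, and Theorem 1 applies. $\square$

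This proves [1, Theorem 3].

## 4 Analysis of the Side Conditions

Section 3 does not depend on this section. Here we show that the finer estimates inside the original proof are also easy to recover.

For an instance $\langle x,y\rangle$, write $m=m(y)$ and

$$
s=\frac{\xi_2(y)}{\beta_2(y)\,(\beta_2(y)-\xi_2(y))},\qquad d=\tau_{pp}-\tau_{pm},\qquad B=\sum_{j\ne p}(\tau_{jm}-\tau_{jp})\eta_j-d\,\eta_{p_2}.
$$

After rearrangement, the side conditions of [1, Theorem 2] are

$$
\xi_2(y)<\beta_2(y),\qquad \epsilon+\xi_1(y)\le\alpha_0\tau_{yy},\qquad \epsilon+s\le\alpha_0\tau_{mm},\qquad 2\epsilon+B\le\alpha_0d. \tag{8}
$$

Expanding $\tilde\eta_p$ and $\tilde\eta_m$ gives

$$
d\Delta=\tilde\eta_p-\tilde\eta_m+B. \tag{9}
$$

In its third case, the proof in [1] divides an inequality by $d$, and so tacitly requires $d>0$.

**Proposition 1.** *Suppose that Assumption 1 holds, that every instance satisfies (8), and that $d>0$ whenever $p\notin\{y,m\}$. Then every error satisfies $\Delta\le A\le\alpha_0$, where*

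$$
A=\begin{cases}(\epsilon+\xi_1(y))/\tau_{pp}&\text{if }p=y,\\ (\epsilon+s)/\tau_{pp}&\text{if }p=m,\\ (2\epsilon+B)/d&\text{otherwise.}\end{cases}
$$

*Each case therefore has probability at most $C(\sup A)^\lambda$, with the supremum over errors of that case (zero if there are none). Moreover, Theorem 1 holds with $c=1$.*

*Proof.* By (2) and (3), $\tau_{pp}\Delta\le\epsilon+F_p-\gamma_p$.

- If $p=y$, then $F_y<\beta F_m$, so $F_p-\gamma_p\le(\beta-\beta_1(y))F_m\le\xi_1(y)$.
- If $p=m$, then $F_m\le F_y/\beta$, so $F_p-\gamma_p\le F_y\,(1/\beta-1/\beta_2(y))\le s$. The last step uses $\beta\ge\beta_2(y)-\xi_2(y)>0$.
- Otherwise $F_p\le F_m$, so (2) and (9) give $d\Delta\le2\epsilon+B$.

In each case (8) gives $A\le\alpha_0$, so Assumption 1 applies. By Lemma 1, all errors also lie in $\{\Delta\le\min(\alpha_0,R/\kappa)\}$, which has probability at most $C(R/\kappa)^\lambda$. $\square$

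The three values of $A$ are exactly those reached in [1, Appendix B.3]. Thus the side conditions, together with $d>0$, remove the factor $c$. Without the sign condition, the constants in (1) must depend on $C$ (Appendix A.2).

**Limitations of the Bound.** By (6), $\xi_1+\xi_2\ge2(1-\beta)$ as soon as the two highest-scored items of some input can both be observed. For the value $\beta=0.1$ used in the experiments of [1], this means $\xi_1+\xi_2\ge1.8$. The bound (1) therefore does not explain the empirical success of that threshold. This limitation belongs to the statement, however it is proved.

## 5 Conclusion

The error bounds for DRUT and DDUI follow from two facts. An error gives the true item a strong competitor, and reciprocity places $\beta$ within $(\xi_1+\xi_2)/2$ of $1$. Together these confine all errors to a single small-margin set. The resulting proof replaces the three separate estimates, avoids the unsupported step in the third, and uses fewer hypotheses.

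## References

[1] Yatong Sun, Xiaochun Yang, Zhu Sun, Bin Wang, and Yan Wang. Theoretically guaranteed bidirectional data rectification for robust sequential recommendation. In *NeurIPS*, 2023.

[2] Alexandre B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32(1):135–166, 2004.

[3] Di-Rong Chen and Tao Sun. Consistency of multiclass empirical risk minimization methods based on convex loss. *JMLR*, 7:2435–2447, 2006.

[4] Jean-Yves Audibert and Alexandre B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.

[5] Songzhu Zheng, Pengxiang Wu, Aman Goswami, Mayank Goswami, Dimitris Metaxas, and Chao Chen. Error-bounded correction of noisy labels. In *ICML*, pages 11447–11457, 2020.

## Appendix A: Two Examples

These examples justify remarks in Sections 1 and 4 and are not used in the proofs. Both have a single input, items $\{1,2,3\}$, a small parameter $\delta>0$, and exact scores $F=\tilde\eta$, so that $\epsilon=0$. In both, $p=1$ and $p_2=3$, and item $1$ has the lowest score. Hence $m(y)\in\{2,3\}$ for every $y$, and the third case $p\notin\{y,m(y)\}$ occurs whenever $y\ne1$.

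### A.1 The Third Case Is Not Bounded by $C(\mathcal O(\epsilon))^\lambda$

Let $\eta=(\frac13+\delta,\frac13,\frac13-\delta)$. Let item $1$ flip to item $3$ with probability $2\delta/(\frac13+\delta)$, with no other noise. Then $\tilde\eta=(\frac13-\delta,\frac13,\frac13+\delta)$ and $\Delta=2\delta$. Assumption 1 holds with $\alpha_0=\lambda=1$ and $C=1/(2\delta)$. Take $\beta=1$.

As $\delta\to0$, every $\tau_{vv}$, $\beta_i(y)$ and $d$ tends to $1$, while every $\xi_i(y)$, $s$ and $B$ tends to $0$. For small $\delta$, all instances therefore satisfy (8) and $d>0$. Yet the third case has probability $\frac23+\delta$, although $\epsilon=0$. The bound (1) holds here only because its $\xi$-terms also cover the third case.

### A.2 Without the Sign Condition, the Constants Must Depend on $C$

Let $\alpha_0=\frac18$, $\eta=(\frac12,\frac14+\delta,\frac14-\delta)$, and

$$
\tau=\begin{pmatrix}2\delta&\frac12-\delta&\frac12-\delta\\[2pt] \frac23-4\delta&\frac13+4\delta&0\\[2pt] \frac23-4\delta&0&\frac13+4\delta\end{pmatrix}.
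$$

Then $\tilde\eta=(\frac13-\delta,\ \frac13+\frac56\delta+4\delta^2,\ \frac13+\frac16\delta-4\delta^2)$ and $\Delta=\frac14+\delta$. Take $\beta=\beta_1(1)$, which lies in $(0,1)$ for small $\delta$.

As $\delta\to0$, all $F_v$ and $\gamma_v$ tend to $\frac13$. Thus $\beta$ and all $\beta_i(y)$ tend to $1$, and all $\xi_i(y)$ and $s$ tend to $0$. Also $\xi_1(1)=0$ and $\tau_{22},\tau_{33}\to\frac13$. By (9),

$$
\alpha_0d-B=d(\alpha_0-\Delta)+\tilde\eta_1-\tilde\eta_m\to\tfrac1{16}.
$$

Hence every instance satisfies (8) for a small fixed $\delta$. Since $\Delta>\alpha_0$, Assumption 1 holds for every $C>0$, whereas $E_{\mathrm{DRUT}}\ge\frac23$. Letting $C\to0$ shows that the constants hidden in (1) cannot be independent of $C$.
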